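# Rethinking the Risk of Bradley–Terry Reward Models: Comparison Designs, Reward Scales, and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Shen and Ton (2024) bounded the truncated Kullback–Leibler (KL) risk of neural Bradley–Terry (BT) reward models by $n^{-(1+\alpha)\beta/((1+\alpha)\beta+d)}$ times logarithmic factors. Here $\beta$ is the smoothness of the reward, $d$ the embedding dimension, and $\alpha\le1$ an index of small probabilities. We determine the minimax risk of this problem, up to constants, for **every** distribution of compared pairs. The answer is an explicit functional $\Phi_n$ of the locations and lengths of the pairs, and a sparse ReLU reward model attains it without knowing the distribution. It is always $O(n^{-2\beta/(2\beta+d)})$, and can be polynomially smaller. The result is also uniform in the Hölder radius $Q$, so preferences may be almost deterministic: the untruncated minimax KL risk lies between $c\,\Phi_n$ and $C\log(e+Q)\,\Phi_n$, where $c$ and $C$ depend only on $\beta$ and $d$. The logarithm cannot be removed in general. As an application, we prove a polynomial minimax separation between same-prompt and cross-prompt annotation.

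## 1 Introduction

Reward models for language-model alignment are usually fitted to pairwise preferences through the BT model (Bradley and Terry, 1952). Sun, Shen and Ton (2024) studied the case of a $\beta$-Hölder reward on a $d$-dimensional embedding space. Their main theorem concerns approximate cross-entropy minimizers over sparse ReLU networks of depth $L$. Under a small value bound of index $\alpha\in[0,1]$, it bounds the $B$-truncated KL risk by

$$R_B\lesssim B\,\phi_n L\log^2 n,\qquad \phi_n\asymp n^{-\frac{(1+\alpha)\beta}{(1+\alpha)\beta+d}}.\tag{1}$$

Luo et al. (2026) have since obtained squared error $n^{-2\beta/(2\beta+d)}$, up to logarithms, for independent covariates with a density bounded above and below. Nagler (2026) removed the logarithms for ReLU networks in ordinary regression. Preference data, however, need not resemble a regular design. Two responses to one prompt are dependent, and their embeddings may be very close. We address three questions.

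- **Question 1: *What is the best possible risk for a given distribution of pairs, and can a network attain it without knowing that distribution?*** Section 2 answers this with no assumption on the distribution.
- **Question 2: *How much do nearly deterministic preferences cost?*** Section 3 explains that they cost at most a logarithm of the reward scale beyond $\Phi_n$, and shows that this cost can occur.
- **Question 3: *When does the pairing of responses change the rate?*** Section 4 finds the threshold in the distance between compared embeddings.

Our contributions are the following.

1. Statistically, we give matching upper and lower bounds for every comparison design, with no logarithm of $n$, no truncation and no small value bound (Theorem 2).
2. For the estimator of Sun, Shen and Ton itself, with suitably chosen sparsity, we replace $\phi_n$ in (1) by $\Phi_n+1/n$ (Theorem 3).
3. Quantitatively, we track the reward scale up to one logarithm, which is necessary in general (Proposition 5).
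4. For annotation, we compute the rate for nearby pairs and prove that cross-prompt pairing improves it polynomially (Corollaries 6 and 7).

All proofs are in the appendices.

## 2 Rethinking the Convergence Rate of BT Regression

### 2.1 The Model and the Risk

Let $\Omega=[0,1]^d$. We write $|\cdot|$ for the maximum norm, $\mathbb B(x,u)$ for its closed balls, and $Df(x,x')=f(x)-f(x')$. Fix $\beta>0$, and put $q=\lceil\beta\rceil-1$ and $a=\min(\beta,1)$. The Hölder ball $\mathcal H(Q)$ consists of the functions on $\Omega$ with

$$\sum_{\|\gamma\|_1\le q}\|\partial^\gamma r\|_\infty+\sum_{\|\gamma\|_1=q}\ \sup_{x\ne x'}\frac{|\partial^\gamma r(x)-\partial^\gamma r(x')|}{|x-x'|^{\beta-q}}\le Q .$$

A *design* is any probability measure $\mu$ on $\Omega^2$. We observe $n$ independent copies of $(X,X',Y)$, where $(X,X')\sim\mu$, $Y\in\{0,1\}$, and

$$\mathbb P(Y=1\mid X,X')=p_r(X,X'):=\sigma(Dr(X,X')),\qquad \sigma(u)=1/(1+e^{-u}).$$

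For $B\in[2,\infty]$, the risk of a possibly randomized estimator $\hat p$ is $R_B(r,\hat p)=\mathbb E\int \mathrm{kl}_B(p_r,\hat p)\,d\mu$, where

$$\mathrm{kl}_B(p,p')=p\min\Big(B,\log\frac p{p'}\Big)+(1-p)\min\Big(B,\log\frac{1-p}{1-p'}\Big).$$

Thus $\mathrm{kl}=\mathrm{kl}_\infty$ is the ordinary divergence. The class $\mathcal F(L,\mathbf m,s)$ contains the ReLU networks with depth $L$, widths $\mathbf m$, and at most $s$ nonzero parameters, all in $[-1,1]$.

Positive constants $c,C$ depend only on $(\beta,d)$. Constants with a subscript $Q$ may also depend on $Q$.

### 2.2 The Local Scale of a Comparison Design

A Hölder bump of width $u$ can change the log-odds of a pair of length $t$ by about $\sqrt{\bar w(u,t)}$, where

$$\bar w(u,t)=Q^2u^{2(\beta-a)}\min(u,t)^{2a},\qquad w(u,t)=\min\{1,\bar w(u,t)\}.$$

The cap in $w$ reflects the bounded information in a binary label.

**Definition 1 (Local scale and design rate).** Let $T=|X-X'|$. For real $n>0$, define

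$$e(x,u)=\mathbb E\Big[w(u,T)\big(\mathbf 1\{X\in\mathbb B(x,u)\}+\mathbf 1\{X'\in\mathbb B(x,u)\}\big)\Big],$$

$$\rho_n(x)=\min\big\{1,\ \inf\{u>0:\ n\,e(x,u)\ge1\}\big\},$$

$$\Phi_n(\mu)=\mathbb E\big[w(\rho_n(X),T)+w(\rho_n(X'),T)\big].$$

Informally, $\rho_n(x)$ is the width of the narrowest bump at $x$ that $n$ comparisons can detect.

There is an equivalent variational form. For a finite set $Z\subset\Omega$ of *landmarks*, let $\delta_Z$ be the distance to $Z$, with $\delta_\emptyset\equiv1$. Put

$$W_Z(x,x')=w(\delta_Z(x),|x-x'|)+w(\delta_Z(x'),|x-x'|),\qquad F_n(Z;\mu)=\frac{|Z|}n+\int W_Z\,d\mu .$$

Lemma 8 shows that $\Phi_n(\mu)\asymp\inf_ZF_n(Z;\mu)$. This is a facility location problem in which each landmark costs $1/n$.

### 2.3 Minimax Theory for Every Design

**Theorem 2 (Minimax KL risk).** Let $n\ge3$ and $Q>0$. There are a ReLU reward model $\hat r$ and a predictor $\bar p$, computed from the sample and $(\beta,Q)$ alone, such that the following hold for every design $\mu$ and every $B\in[2,\infty]$.

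1. Every estimator $\hat p$, even one that knows $\mu$, satisfies
$$\sup_{r\in\mathcal H(Q)}R_B(r,\hat p)\ge c\,\Phi_n(\mu).$$
2. The reward model satisfies
$$\sup_{r\in\mathcal H(Q)}R_B(r,p_{\hat r})\le C\min(B,1+Q)\log(e+Q)\,\Phi_n(\mu).$$
3. The predictor, which averages an ensemble of such models, satisfies
$$\sup_{r\in\mathcal H(Q)}R_\infty(r,\bar p)\le C\log(e+Q)\,\Phi_n(\mu).$$

With $\ell_n=\log(n(1+Q))$, the model $\hat r$ belongs to a class $\mathcal F(L,\mathbf m,s)$ with $L\le C\ell_n$ and $\mathbb Es\le Cn\Phi_n(\mu)\ell_n$.

For fixed $Q$, which is the setting of (1), the minimax risk is therefore of exact order $\Phi_n(\mu)$, with or without truncation. Corollary 6 gives

$$\Phi_n(\mu)\le C\,Q^{\frac{2d}{2\beta+d}}\,n^{-\frac{2\beta}{2\beta+d}}\qquad\text{for every }\mu.\tag{2}$$

So Theorem 2 removes the factor $BL\log^2n$ from (1), and improves its exponent whenever $\alpha<1$. For nearby or low-dimensional pairs it also improves on (2) polynomially.

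The rate depends only on the joint law of an endpoint and the length of its pair. The directions of the pairs and the connectivity of the comparison graph do not affect it.

**The estimators.** Put $n_0=\lfloor n/3\rfloor$.

1. *Landmarks.* Let $\hat\rho$ be the scale $\rho_{n_0}$ of the empirical law of the first $n_0$ pairs. Start from $Z=\emptyset$. Among the endpoints $x$ of these pairs with $\delta_Z(x)\ge3\hat\rho(x)$, add to $Z$ one with the smallest $\hat\rho(x)$. Repeat until none qualifies. If $Z$ stays empty, return $\hat r=0$ and $\bar p=1/2$.
2. *Hidden layers.* Take the ReLU feature map $\psi$ and the cube $\Theta$ that Proposition 11 associates with $Z$. Set $v=D\psi\cdot\mathbf 1\{W_Z<1\}$.
3. *Output layer.* Consider the logistic model $\sigma(\theta^\top v)$. Let $\pi_j$ be the law on $\Theta$ whose density is proportional to the square root of the likelihood of observations $n_0+1,\dots,n_0+j$. Draw $J$ uniformly from $\{n_0,\dots,2n_0-1\}$, then draw $\hat\theta\sim\pi_J$. Return
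$$\hat r=\hat\theta^\top\psi,\qquad \bar p=\int\sigma(\theta^\top v)\,d\pi_J(\theta).$$

This procedure builds its hidden layers from unlabeled pairs. Training all layers by cross-entropy also benefits from the design, although our bound then keeps the logarithms of (1).

**Theorem 3 (Fully trained networks).** There are constants $A_Q,C_Q$ with the following property. Let $n\ge5$, $B\in[2,\infty)$, $L\ge A_Q\log n$ and $s\ge A_Q(L+n\Phi_n(\mu)\log n)$, and let all hidden widths be at least $s$. Let $\tilde r$ be any estimator in $\mathcal F(L,\mathbf m,s)$. Let $\Delta_n$ be the expected gap between its empirical cross-entropy and the minimum over this class. Then, for all $r\in\mathcal H(Q)$,

$$R_B(r,p_{\tilde r})\le2\Delta_n+C_Q\,B\,\frac{sL\log(ns)}n .$$

With $L$ and $s$ of the smallest permitted order, the last term is $O\big(B(\Phi_n(\mu)+1/n)L\log^2n\big)$.

**Corollary 4 (From probabilities to rewards).** The model of Theorem 2 satisfies

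$$\sup_{r\in\mathcal H(Q)}\mathbb E\int(D\hat r-Dr)^2\,d\mu\le C_Q\,\Phi_n(\mu),$$

and for every reward estimator the left side is at least $c\,\Phi_n(\mu)$.

For $\mu=P\otimes P$ the integral is $2\operatorname{Var}_P(\hat r-r)$. This gives the optimal rate of reward recovery up to an additive constant, for every embedding law $P$.

> **Takeaway Message.** The difficulty of BT regression is set by where the pairs lie and how long they are. One procedure attains the resulting rate for all designs.

## 3 Rethinking Small Probabilities and the Reward Scale

For $r\in\mathcal H(Q)$, every preference probability is at least $\sigma(-2Q)$. A small value bound $\mathbb P(p_r\le t)\le C_Qt^\alpha$ therefore holds automatically for all $\alpha\in[0,1]$.

The same is true if smoothness is imposed on $p_r$ instead of $r$. Since $p_r(x,x)=1/2$, Hölder continuity bounds $Dr$ on short pairs. Summing along a segment then bounds $Dr$ on all pairs. Hence $r-r(0)=\operatorname{logit}p_r(\cdot,0)$ lies in a Hölder ball, and Theorem 2 covers both readings of the assumption behind (1).

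Small probabilities thus arise only when $Q$ is large. An argument through the minimum curvature of the logistic loss would then lose a factor exponential in $Q$. Part 3 of Theorem 2 loses only $\log(e+Q)$, and this loss can be real.

**Proposition 5 (The logarithm is needed).** Let $\beta>2$. For all large $n$ there are a design $\mu$ and a radius $Q$ with $\log Q\asymp\log n$ such that

$$\Phi_n(\mu)\le\frac Cn,\qquad \inf_{\hat p}\sup_{r\in\mathcal H(Q)}R_\infty(r,\hat p)\ge\frac{c\log Q}n .$$

We do not know whether the logarithm is needed for every $\beta$, or for a fixed finite $B$.

> **Takeaway Message.** Nearly deterministic preferences require no separate assumption. Beyond the dependence on $Q$ already in $\Phi_n$, they cost at most one logarithm.

## 4 Rethinking the Pairing of Responses

Suppose that compared embeddings lie within distance $h$ of each other. For same-prompt annotation, $h$ measures the diversity of the responses to a prompt.

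**Corollary 6 (Nearby pairs).** Let $h\in(0,1]$, $d_*>0$ and $C_0\ge1$. Suppose that $T\le h$ almost surely. Suppose also that $X$ and $X'$ lie in a set that can be covered by $C_0u^{-d_*}$ balls of radius $u$, for each $u\in(0,1]$. Put $\Gamma(S,b)=S\max(1,nS)^{-2b/(2b+d_*)}$. Then

$$\Phi_n(\mu)\lesssim\min\big\{1,\ \Gamma(Q^2,\beta),\ \Gamma(Q^2h^{2a},\beta-a)\big\}.$$

The reverse inequality holds if, in addition, $\mathbb P(T\ge h/2)\ge1/C_0$ and both marginals give mass at most $C_0u^{d_*}$ to every ball of radius $u$. The constants depend only on $(\beta,d,d_*,C_0)$.

For fixed $Q$ and $\beta>1$, these conditions give three regimes.

| Length of the pairs | Minimax KL risk |
|---|---|
| $h\ge n^{-1/(2\beta+d_*)}$ | $n^{-2\beta/(2\beta+d_*)}$ |
| $n^{-1/2}\le h\le n^{-1/(2\beta+d_*)}$ | $h^2(nh^2)^{-2(\beta-1)/(2\beta-2+d_*)}$ |
| $h\le n^{-1/2}$ | $h^2$ |

For $\beta\le1$, the rate is $\min\{n^{-2\beta/(2\beta+d_*)},h^{2\beta}\}$.

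The risk is small for short pairs partly because there is little to predict. In the last row, the constant prediction $1/2$ is already rate optimal. To compare annotation schemes, we therefore fix the test design and vary the training design.

**Corollary 7 (Cross-prompt pairing is optimal).** Fix $Q$ and $\beta>1$. Put $u_n=n^{-1/(2\beta+d)}$, and let $n^{-1/2}\le h\le u_n$. Evaluate the KL risk under a design $\mu_h$ with uniform marginals, $T\le h$, and $\mathbb P(T\ge h/2)\ge1/4$.

1. For every training design with uniform marginals, the minimax risk is at least $c_Qh^2u_n^{2\beta-2}$.
2. Training on pairs of independent uniform embeddings attains this order.
3. Training on $\mu_h$ itself gives a minimax risk larger by a factor of order $(u_n/h)^{4(\beta-1)/(2\beta-2+d)}$.

An example of $\mu_h$, for integer $1/h$, lets a prompt select a uniformly random grid cell of side $h$ and draws two responses uniformly from that cell.

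> **Takeaway Message.** Suppose the BT model holds across prompts and responses have little diversity. Then cross-prompt labels are polynomially more useful, even for predicting same-prompt preferences.

## 5 Related Work

### 5.1 Neural BT Regression

The bound (1) builds on Bos and Schmidt-Hieber (2022) and Schmidt-Hieber (2020). Our Theorem 3 follows the same route and changes only the approximation step. Luo et al. (2025) treat finitely many actions under a spectral gap condition. Luo et al. (2026) treat a semiparametric ranking model with regular covariates. Wills et al. (2026) study misspecification of the BT model. Shah et al. (2016) give minimax bounds for finitely many items on a comparison graph.

The worst-case rate in (2) is the classical one of Stone (1982), which Nagler (2026) attains with ReLU networks in regression. We claim no novelty for that exponent. Our contribution is the characterization for each distribution of pairs, including its dependence on pair length and reward scale.

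### 5.2 Design-Dependent Rates and Facility Location

Local bandwidths defined by a balance equation appear in Gaïffas (2009). The closest antecedent of $\rho_n$ is the spread function of Schmidt-Hieber and Zamolodtchikov (2024), introduced for univariate Lipschitz regression under a doubling condition.

Our landmark rule adapts the facility location algorithm of Mettu and Plaxton (2003). Lemma 8 parallels the relation between their radii and the optimal cost found by Bădoiu et al. (2005). The approximation scheme is a ReLU version of Whitney's (1934) extension. The multiscale bumps for $\beta<1$ follow the idea of Assouad's (1983) snowflake embedding.

### 5.3 Aggregation under Logarithmic Loss

Lemma 12 combines progressive mixtures (Catoni, 2004), the localized analysis of tempered posteriors (Zhang, 2006), and suffix averaging (Rakhlin et al., 2012). Foster et al. (2018) showed that improper logistic regression can depend logarithmically on the parameter norm.

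## Appendix A. Local Scales and Landmarks

The function $w$ is continuous and nondecreasing in each argument. For $\lambda\ge1$,

$$w(\lambda u,t)\le\lambda^{2\beta}w(u,t),\qquad w(u,\lambda t)\le\lambda^{2}w(u,t),\qquad w(u,t)\le Q^2u^{2\beta}.\tag{3}$$

Write $\rho=\rho_n$. The map $u\mapsto e(x,u)$ is nondecreasing, right-continuous, and at most $2Q^2u^{2\beta}$. Hence $\inf\rho>0$, and

$$e(x,u)<1/n\ \text{ if }u<\rho(x),\qquad e(x,\rho(x))\ge1/n\ \text{ if }\rho(x)<1.\tag{4}$$

Since $e(x,u+|x-y|)\ge e(y,u)$, the function $\rho$ is 1-Lipschitz.

Let $\nu$ be the sum of the laws of $(X,T)$ and $(X',T)$, and let $S$ be the support of its first marginal. Then $\Phi_n(\mu)=\int w(\rho(x),t)\,d\nu$ and $\int W_Z\,d\mu=\int w(\delta_Z(x),t)\,d\nu$.

The *greedy set* for $(\mu,n)$ is built from $Z_0=\emptyset$. At step $j$, add a point $z_j$ minimizing $\rho$ on the compact set $\{x\in S:\delta_{Z_{j-1}}(x)\ge3\rho(x)\}$. Stop when that set is empty, which happens because $\inf\rho>0$. Step 1 of the estimator applies this rule to the empirical design.

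**Lemma 8 (Variational form).**

(a) Every finite $Z$ satisfies $\Phi_n(\mu)\le4^{2\beta}F_n(Z;\mu)$.

(b) The greedy set satisfies $\delta_Z\le7\rho$ on $\Omega$, $|Z|\le2n$, and $F_n(Z;\mu)\le C\Phi_n(\mu)$.

Consequently, for all $n,n'>0$,

$$\Phi_{n'}(\mu)\le C\max(1,n/n')\,\Phi_n(\mu).\tag{5}$$

*Proof.* (a) By (3), the points with $\rho(x)\le4\delta_Z(x)$ contribute at most $4^{2\beta}\int W_Z\,d\mu$. Every other $x$ has some $z\in Z$ with $|x-z|<\rho(x)/4$. Then $\rho(x)\le4\rho(z)/3$, so $x\in\mathbb B(z,\rho(z)/3)$. By (3) and (4), these points contribute at most

$$4^{2\beta}\sum_{z\in Z}e(z,\rho(z)/3)\le4^{2\beta}|Z|/n .$$

(b) The radii $\rho(z_j)$ are nondecreasing and at most $1/3$. For $i<j$ we have $|z_i-z_j|\ge3\rho(z_j)$, so the balls $\mathbb B_j=\mathbb B(z_j,\rho(z_j))$ are disjoint. By (4), each carries $\nu$-mass at least $1/n$. Thus $|Z|\le2n$.

If $x\in S\cap\mathbb B_j$, then $\delta_{Z_{j-1}}(x)\ge2\rho(z_j)$. It follows that $\rho(x)\ge\frac23\rho(z_j)$, since otherwise $x$ would be a candidate at step $j$ with a smaller radius. Therefore

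$$\frac{|Z|}n\le\sum_je(z_j,\rho(z_j))\le(3/2)^{2\beta}\,\Phi_n(\mu).$$

At termination, $\delta_Z<3\rho$ on $S$. For any $x\in\Omega$ with $\rho(x)<1$, (4) gives a point $y\in S$ within $\rho(x)$ of $x$. Then $\delta_Z(x)\le\rho(x)+3\rho(y)\le7\rho(x)$. This bound is trivial when $\rho(x)=1$. By (3), $\int W_Z\,d\mu\le7^{2\beta}\Phi_n(\mu)$.

To obtain (5), apply (a) at $n'$ to the greedy set for $(\mu,n)$. ∎

**Lemma 9 (Empirical landmarks generalize).** Let $\hat\mu$ be the empirical law of $m$ independent pairs from $\mu$, and let $\hat Z$ be the greedy set for $(\hat\mu,m)$. Then $\mathbb EF_m(\hat Z;\mu)\le C\Phi_m(\mu)$.

*Proof.* Let $Z^*$ be the greedy set for $(\mu,m)$. Let $\tilde\mu$ be the empirical law of any number of pairs from $\mu$, and let $m'\ge m/3$. Lemma 8 gives

$$\mathbb E\,\Phi_{m'}(\tilde\mu)\le C\,\mathbb EF_{m'}(Z^*;\tilde\mu)=CF_{m'}(Z^*;\mu)\le C\Phi_m(\mu).\tag{6}$$

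In particular, $\mathbb E|\hat Z|/m\le C\,\mathbb E\Phi_m(\hat\mu)\le C\Phi_m(\mu)$.

Let $\hat\rho$ be the scale of $(\hat\mu,m)$. Since $\delta_{\hat Z}\le7\hat\rho$, it remains to bound $\mathbb E\int w(\hat\rho(x),t)\,d\nu$.

Draw $m+1$ pairs, with empirical law $\tilde\mu$. Let $\tilde\rho$ be the scale of $(\tilde\mu,(m+1)/3)$. Let $\hat\rho^{-i}$ be the scale, with parameter $m$, of the sample without pair $i$. The threshold defining $\tilde\rho(x)$ asks that the sum of $w(u,T_j)$ over the endpoints in $\mathbb B(x,u)$ be at least 3. One pair contributes at most 2 to this sum. After deleting it, the sum is still at least 1, so $\hat\rho^{-i}\le\tilde\rho$. By exchangeability,

$$\mathbb E\int w(\hat\rho(x),t)\,d\nu=\frac1{m+1}\,\mathbb E\sum_{i=1}^{m+1}\big[w(\hat\rho^{-i}(X_i),T_i)+w(\hat\rho^{-i}(X_i'),T_i)\big]\le\mathbb E\,\Phi_{(m+1)/3}(\tilde\mu).$$

Now apply (6). ∎

## Appendix B. Approximating Reward Differences by Networks

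From now on, $N=31^d$.

**Lemma 10 (Whitney-type cover).** Let $\delta:\Omega\to(0,1]$ be 1-Lipschitz. There are finitely many points $y_k\in\Omega$, with radii $u_k=\delta(y_k)/10$, such that:

- $|y_k-y_l|>\min(u_k,u_l)$ for $k\ne l$;
- the balls $\mathbb B(y_k,u_k)$ cover $\Omega$;
- each $x\in\Omega$ lies in at most $N$ of the balls $\mathbb B(y_k,5u_k)$.

*Proof.* Take a maximal family with the first property. It is finite because $\inf\delta>0$, and maximality gives the cover. If $x\in\mathbb B(y_k,5u_k)$, then $5u_k\le\delta(x)\le15u_k$. The centers of such balls therefore lie in $\mathbb B(x,\delta(x))$ and are $\delta(x)/15$-separated. There are at most $31^d$ of them. ∎

**Proposition 11 (Landmark features).** Let $n\ge3$ and $1\le|Z|\le2n$. There are a ReLU network $\psi:\Omega\to[0,1]^M$, with $M=|Z|\binom{q+d}d$, and a cube $\Theta=[-CQ,CQ]^M$ with the following properties.

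(a) For each $\theta\in\Theta$, we have $\|\theta^\top\psi\|_\infty\le CQ$ and $\theta^\top\psi\in\mathcal F(L,\mathbf m,s)$, with $L\le C\ell_n$ and with $s$ and all widths at most $C|Z|\ell_n$.

(b) For each $r\in\mathcal H(Q)$ there is $\theta_r\in\Theta$ such that, for all $x,x'\in\Omega$ and $t=|x-x'|$,

$$\big(D(r-\theta_r^\top\psi)(x,x')\big)^2\le C\big[\bar w(\delta_Z(x),t)+\bar w(\delta_Z(x'),t)+1/n\big].$$

*Proof.* **Step 1: a piecewise linear partition of unity.** Put $\epsilon=\min\{1,(nQ^2)^{-1/(2\beta)}\}$ and $\delta=\max(\delta_Z,\epsilon)$. Apply Lemma 10 to $\delta$.

The centers with $\delta(y_k)\in[2^j\epsilon,2^{j+1}\epsilon)$ lie within $2^{j+1}\epsilon$ of $Z$ and are $2^j\epsilon/10$-separated. There are at most $41^d|Z|$ of them for each $j$, and hence at most $C|Z|\ell_n$ centers in total. Define

$$\tau_k(x)=\min\Big\{1,\Big(2-\frac{|x-y_k|}{u_k}\Big)_+\Big\},\qquad \chi_k=\min\Big\{\tau_k,\Big(1-\sum_{l<k}\tau_l\Big)_+\Big\}.$$

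Then $0\le\chi_k\le\tau_k$. By telescoping, $\sum_k\chi_k=\min(1,\sum_k\tau_k)=1$ on $\Omega$.

**Step 2: approximation.** Let $z(k)$ be a landmark nearest to $y_k$, so that $|y_k-z(k)|\le10u_k$. Let $P_z$ be the Taylor polynomial of $r$ at $z$, of degree $q$. Put $f_k=r-P_{z(k)}$ and $g=\sum_k\chi_kf_k$.

If $x,x'\in\Omega$ lie within $2u$ of $z(k)$, then Taylor's theorem gives

$$|f_k(x)|\le CQu^\beta,\qquad |Df_k(x,x')|\le CQu^{\beta-a}t^a.\tag{7}$$

For $\beta\le1$, the second bound is the Hölder condition. For $\beta>1$, it follows by bounding $\nabla f_k$ on the segment from $x$ to $x'$.

If $\tau_k(x)>0$, then $8u_k\le\delta(x)\le12u_k$ and $|x-z(k)|\le12u_k\le\frac32\delta(x)$. Hence $|g(x)|\le CQ\delta(x)^\beta$.

Fix $x,x'$, and assume by symmetry that $u:=\delta(x)\ge\delta(x')$. If $t\ge u/2$, the last bound gives $(Dg)^2\le C\bar w(u,t)$.

If $t<u/2$, let $I$ be the set of $k$ for which $\tau_k(x)+\tau_k(x')>0$. Then $|I|\le2N$. For $k\in I$, we have $u_k\ge u/24$, and both points lie within $2u$ of $z(k)$. Thus $|D\chi_k|\le\sum_{l\in I}|D\tau_l|\le48Nt/u$. By (7),

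$$|Dg|\le\sum_{k\in I}|D\chi_k|\,|f_k(x)|+\sum_{k\in I}\chi_k(x')\,|Df_k|\le CQ\big(u^{\beta-1}t+u^{\beta-a}t^a\big)\le CQu^{\beta-a}t^a .$$

In both cases, since $Q^2\epsilon^{2\beta}\le1/n$,

$$(Dg)^2\le C\bar w(\delta(x),t)\le C\big[\bar w(\delta_Z(x),t)+1/n\big].\tag{8}$$

Now group the cells by landmark, setting $\chi^z=\sum_{k:z(k)=z}\chi_k$. Then $r-g=\sum_z\chi^zP_z$. This is a combination of the $M$ functions $\chi^z(x)x^\gamma$, $\|\gamma\|_1\le q$, with coefficients bounded by $CQ$. Let $\theta_r$ be the vector of these coefficients.

**Step 3: the network.** Suppose that $\tau_k$ and $\tau_l$ are positive at a common point of $\Omega$. Then $u_k\le\frac32u_l$, so $y_k\in\mathbb B(y_l,5u_l)$. Only $N$ indices $l$ can therefore matter in the formula for $\chi_k$.

Let $\lambda$ be the largest power of two not exceeding $\epsilon/10$. Absolute values, maxima and minima are exact ReLU operations. Hence each $\lambda\tau_k$, and then each $\lambda\chi_k$, can be computed in constant depth with $O(1)$ parameters in $[-1,1]$. One more layer forms the sums $\lambda\chi^z$.

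The map $(b,b)\mapsto(2b,2b)$ uses four unit weights, and $O(\ell_n)$ repetitions recover each $\chi^z$. The input is carried along by identity units.

By Schmidt-Hieber (2020, Lemmas A.2 and A.3), the product of a fixed number of inputs in $[0,1]$ can be approximated within $\eta\le1/2$ by a network of bounded width and depth $O(\log(1/\eta))$. That network has parameters in $[-1,1]$ and output in $[0,1]$. Apply this with $\eta=n^{-2}(1+Q)^{-1}$ to each product $\chi^z(x)x^\gamma$, and let $\psi$ be the vector of outputs.

For $\theta\in\Theta$, replacing the exact products by $\psi$ changes the linear combination by at most $CQM\eta\le C\min(Q,1)/n$. Together with (8), this proves (b). Together with $\sum_z\chi^z=1$, it proves the uniform bound in (a).

Finally, $O(\ell_n)$ doubling layers per feature allow the output weights to be taken in $[-1,1]$. The total depth is $O(\ell_n)$ and the total size is $O(|Z|\ell_n)$. ∎

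## Appendix C. Upper Bounds

Write $\mathsf h^2(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}$. For $B\ge2$,

$$(p-p')^2\le2\mathsf h^2\le\mathrm{kl}_B\le\mathrm{kl},\qquad \mathrm{kl}_B\le CB\,\mathsf h^2,\qquad \mathrm{kl}(\sigma(u),\sigma(u'))\le\frac{(u-u')^2}8.\tag{9}$$

The first inequality is the usual comparison of total variation and Hellinger distance. The second is Lemma 3.4 of Bos and Schmidt-Hieber (2022), and the last follows from $\sigma'\le1/4$.

To see that $\mathrm{kl}_B\le CB\mathsf h^2$, write $\mathrm{kl}_B$ as the mean under $p'$ of $\xi\min(B,\log\xi)-\xi+1$, where $\xi$ is the likelihood ratio. For $\xi\le e^2$, this expression is at most $C(\sqrt\xi-1)^2$. For $\xi>e^2$, it is at most $B\xi\le CB(\sqrt\xi-1)^2$.

### C.1 The Output Layer

**Lemma 12 (Tempered posterior).** Let $\Theta\subset\mathbb R^M$ be a cube, and let $v$ be a fixed bounded feature map. Put

$$K(\theta)=\int\mathrm{kl}(p_r,\sigma(\theta^\top v))\,d\mu,\qquad H(\theta)=\int\mathsf h^2(p_r,\sigma(\theta^\top v))\,d\mu .$$

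Suppose that $K\le\kappa H$ on $\Theta$, with $\kappa\ge1$. Then the outputs of step 3 of the estimator satisfy

$$\max\Big\{\mathbb EH(\hat\theta),\ \tfrac12R_\infty(r,\bar p)\Big\}\le\min_\Theta K+\frac{M\log\kappa}{n_0}.$$

*Proof.* Number the observations $n_0+1,\dots,3n_0$ as $i=1,\dots,2n_0$. Let $\Lambda_i(\theta)$ be the model probability of the $i$th observed label divided by its true probability. Put $I_j=\int_\Theta\prod_{i\le j}\Lambda_i^{1/2}\,d\theta$ and

$$b_j=\mathbb E\log\frac{I_j}{I_{j+1}}=-\mathbb E\log\int\Lambda_{j+1}^{1/2}\,d\pi_j .$$

Observation $j+1$ is independent of $\pi_j$, and $\mathbb E\Lambda_{j+1}(\theta)^{1/2}=1-H(\theta)$. The inequality $-\log x\ge1-x$ therefore gives $b_j\ge\mathbb E\int H\,d\pi_j$. Concavity of the square root gives $b_j\ge-\frac12\mathbb E\log\int\Lambda_{j+1}\,d\pi_j$, which is half the KL risk of the mixture under $\pi_j$.

The left side of the claim is thus at most

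$$\frac1{n_0}\sum_{j=n_0}^{2n_0-1}b_j=\frac{\mathbb E\log I_{n_0}-\mathbb E\log I_{2n_0}}{n_0}.$$

We apply Jensen's inequality twice, to the logarithm and to the convex functional $f\mapsto\log\int e^f$. This gives

$$\mathbb E\log I_{n_0}\le\log\int_\Theta(1-H)^{n_0}\le\log\int_\Theta e^{-n_0K/\kappa},\qquad \mathbb E\log I_{2n_0}\ge\log\int_\Theta e^{-n_0K}.$$

Let $\theta^*$ minimize $K$. Since $K$ is convex and nonnegative,

$$K\big(\theta^*+(\theta-\theta^*)/\kappa\big)\le K(\theta^*)+K(\theta)/\kappa .$$

This contraction maps $\Theta$ into itself, so a change of variables yields

$$\int_\Theta e^{-n_0K}\ge\kappa^{-M}e^{-n_0K(\theta^*)}\int_\Theta e^{-n_0K/\kappa}.$$

Combining these bounds proves the lemma. ∎

### C.2 Proof of Theorem 2, Parts 2 and 3

Condition on the first $n_0$ pairs, which fixes $Z$.

If $Z=\emptyset$, then $|Dr|\le QT^a$ gives $\mathrm{kl}(p_r,1/2)\le\min\{\log2,(Dr)^2/8\}\le W_\emptyset$. Both conditional risks are then at most $F_{n_0}(\emptyset;\mu)$.

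Now let $Z\ne\emptyset$. On $\{W_Z<1\}$, neither term of $W_Z$ is capped. There Proposition 11(b) and (9) give $\mathrm{kl}(p_r,\sigma(\theta_r^\top v))\le C(W_Z+1/n)$. On $\{W_Z\ge1\}$, the model predicts $1/2$, and the divergence is at most $\log2\le W_Z$. Since $|Z|\ge1$, we obtain

$$\min_\Theta K\le CF_{n_0}(Z;\mu).$$

All model logits are bounded by $CQ$, so $\mathrm{kl}=\mathrm{kl}_{CQ+2}$ for these predictions. By (9), Lemma 12 applies with $\kappa=C(1+Q)$. As $M\le C|Z|$, both $\mathbb EH(\hat\theta)$ and the conditional KL risk of $\bar p$ are at most $C\log(e+Q)F_{n_0}(Z;\mu)$.

The prediction $p_{\hat r}$ differs from $\sigma(\hat\theta^\top v)$ only where $W_Z\ge1$. Hence

$$\int\mathsf h^2(p_r,p_{\hat r})\,d\mu\le H(\hat\theta)+\int W_Z\,d\mu .$$

Since $|D\hat r|\le CQ$, (9) also gives $\mathrm{kl}_B(p_r,p_{\hat r})\le C\min(B,1+Q)\,\mathsf h^2(p_r,p_{\hat r})$.

Finally, Lemma 9 and (5) give $\mathbb EF_{n_0}(Z;\mu)\le C\Phi_n(\mu)$. This proves both risk bounds. It also gives $\mathbb E|Z|\le Cn\Phi_n(\mu)$, and hence the size bound. ∎

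### C.3 Proof of Theorem 3

We use two published results.

- Bos and Schmidt-Hieber (2022, Theorem 3.5, with two classes, $\epsilon=C_n=1$ and $\delta=1/n$) prove
$$R_B(r,p_{\tilde r})\le2\Big(\inf_{f\in\mathcal F(L,\mathbf m,s)}R_\infty(r,p_f)+\Delta_n+\frac3n\Big)+\frac{4\,[68B\log\mathcal N+272B+3(\log n+B)]}n .$$
Here $\mathcal N\ge3$ is the interior covering number, at radius $1/n$ in the supremum norm, of the log-probabilities truncated below at $-B-\log n$.
- Schmidt-Hieber (2020, Lemma 5 and the remark following it) bounds the supremum-norm entropy of $\mathcal F(L,\mathbf m,s)$ at radius $\eta$ by $(s+1)\log(2^{2L+5}\eta^{-1}(L+1)d^2s^{2L})$.

The class contains $x\mapsto bx_1$ for $|b|\le1$, so $\mathcal N\ge3$ when $n\ge5$. The maps $f\mapsto\log\sigma(\pm Df)$ are 2-Lipschitz, so $\log\mathcal N\le CsL\log(ns)$.

Let $Z$ be the greedy set for $(\mu,n)$. Take $f=0$ if $Z$ is empty, and $f=\theta_r^\top\psi$ otherwise. On $[0,1]^2$ we have $\bar w\le\max(1,Q^2)\,w$. Proposition 11, (9) and Lemma 8 therefore give $R_\infty(r,p_f)\le C_Q\Phi_n(\mu)\le C_Qs/n$.

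The network $f$ has depth at most $C_Q\log n$ and size at most $C_Qn\Phi_n(\mu)\log n$. Padding it with identity layers at the input costs at most $dL$ weights. So $f\in\mathcal F(L,\mathbf m,s)$ when $A_Q$ is large enough, and the oracle inequality gives the claim. ∎

## Appendix D. Lower Bounds

### D.1 Bumps That Separate Every Pair

**Lemma 13 (Random bump).** There is a random function $G$ on $\mathbb R^d$, supported in $\mathbb B(0,3)$ and with $\beta$-Hölder norm surely at most $C$, such that

$$\mathbb E\,(DG(x,x'))^2\ge c\min(1,|x-x'|)^{2a}\qquad\text{for all }|x|\le1\text{ and }x'\in\mathbb R^d .$$

*Proof.* Let $\zeta:\mathbb R^d\to[0,1]$ be smooth, equal to 1 on $\mathbb B(0,2)$, and supported in $\mathbb B(0,3)$. Consider the list $\zeta,\zeta x_1,\dots,\zeta x_d$. There are three cases.

- If $|x'|\le2$, some $\zeta x_j$ has an increment of size $|x-x'|$.
- If $\zeta(x')\le3/4$, then $\zeta$ has an increment of at least $1/4$.
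- Otherwise $|\zeta(x')x'|\ge3/2$, and some $\zeta x_j$ has an increment of size at least $1/2$.

A uniform choice from the list therefore works when $\beta\ge1$. For $\beta<1$, it handles the pairs with $|x-x'|\ge1$.

For $\beta<1$, append to the list the $d$ functions $\zeta(x)V(x_j)$, where

$$V(b)=\sum_{l\ge0}2^{-l\beta}\cos(2^lb+\xi_l)$$

and the $\xi_l$ are independent and uniform on $[0,2\pi]$. The function $V$ is surely bounded. With $t=|b-b'|$,

$$|V(b)-V(b')|\le\sum_l2^{-l\beta}\min(2,2^lt)\le Ct^\beta,\qquad \mathbb E(V(b)-V(b'))^2=\sum_l2^{-2l\beta}\big(1-\cos(2^lt)\big).$$

For $0<t\le1$, the term with $2^lt\in(1/2,1]$ is at least $ct^{2\beta}$. If $|x-x'|\le1$, then $\zeta(x)=\zeta(x')=1$, and we apply this bound to the coordinate attaining $|x-x'|$. ∎

### D.2 Proof of Theorem 2, Part 1

We prove a pointwise statement, which will also serve for other test designs.

**Proposition 14 (One prior for all test pairs).** Let $n'=4Nn$, and let $\rho_{n'}$ be the scale of the training design $\mu$. There is a prior on $\mathcal H(Q)$ under which every estimator satisfies, for all $x,x'\in\Omega$ and $t=|x-x'|$,

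$$\mathbb E\big(\hat p(x,x')-p_r(x,x')\big)^2\ge c\,\big[w(\rho_{n'}(x),t)+w(\rho_{n'}(x'),t)\big].$$

*Proof.* Apply Lemma 10 to $\rho_{n'}$. Take $G$ from Lemma 13 and independent uniform signs $\varepsilon_k$, and set

$$g_k=\eta Qu_k^\beta\,G\big((\cdot-y_k)/u_k\big),\qquad r=\sum_k\varepsilon_kg_k .$$

Each $g_k$ has Hölder norm at most $C\eta Q$. Any two points of $\Omega$ meet at most $2N$ of the supports. We can therefore choose $\eta=\eta(\beta,d)>0$ such that surely $r\in\mathcal H(Q)$ and

$$N\,(Dg_k(z,z'))^2\le\bar w(u_k,|z-z'|)\qquad\text{for all }k,z,z'.\tag{10}$$

Fix the test pair $(x,x')$. Let $I$ be the set of $k$ for which $\mathbb B(y_k,3u_k)$ contains $x$ or $x'$, so that $|I|\le2N$. Let $r'$ be obtained from $r$ by reversing the signs in $I$. This map preserves the prior, and $Dr'(x,x')=-Dr(x,x')$.

*The two rewards are hard to distinguish.* By (9), at every training pair,

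$$\mathsf h^2(p_r,p_{r'})\le\min\Big\{1,\tfrac14\Big(\sum_{k\in I}|Dg_k|\Big)^2\Big\}\le\sum_{k\in I}\min\{1,N(Dg_k)^2\}.$$

The $k$th term vanishes unless an endpoint lies in $\mathbb B(y_k,3u_k)$. Since $3u_k<\rho_{n'}(y_k)$, (10) and (4) give

$$\int\mathsf h^2(p_r,p_{r'})\,d\mu\le\sum_{k\in I}e(y_k,3u_k)\le\frac{2N}{n'}=\frac1{2n}.$$

The two laws of the sample thus have Hellinger affinity at least $(1-1/(2n))^n\ge1/2$. By Le Cam's inequality, their minimum has mass at least $1/8$. The two mean squared errors at $(x,x')$ therefore sum to at least

$$\tfrac1{16}(p_r-p_{r'})^2=\tfrac1{16}\tanh^2(Dr/2)\ge c\min\{1,(Dr)^2\}.$$

*The two rewards differ at the test pair.* Choose $k$ with $x\in\mathbb B(y_k,u_k)$. Then $u_k\ge\rho_{n'}(x)/11$. For at least one value of $\varepsilon_k$, we have $|Dr|\ge|Dg_k|$ at $(x,x')$. By (10) and Lemma 13,

$$\mathbb E\min\{1,(Dr)^2\}\ge\tfrac12\,\mathbb E\min\{1,(Dg_k)^2\}\ge\frac{\mathbb E(Dg_k)^2}{2\max\{1,\bar w(u_k,t)\}}\ge c\,w(u_k,t).$$

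By (3), this is at least $c\,w(\rho_{n'}(x),t)$. The same argument applies to $x'$. Averaging the two-point bound over the prior completes the proof. ∎

Integrate Proposition 14 against $\mu$. By (9) and (5), the maximal risk is at least $c\,\Phi_{n'}(\mu)\ge c\,\Phi_n(\mu)$. This proves part 1 of Theorem 2. ∎

### D.3 Proof of Proposition 5

Let $u=n^{-\max\{1,\,4/(\beta-2)\}}$, and let $\mathbf e$ be the first coordinate vector. Let $X$ be uniform on the points $x^{(j)}=(ju/n)\mathbf e$, $1\le j\le n$, and let $X'=\mathbf e$.

Fix a smooth function $\zeta_0$ that equals 1 on $[0,1/2]$ and vanishes at 1. For $1\le i\le n$, put

$$r_i(x)=n\,\zeta_0(x_1)\big[1-2(nx_1/u-i)^2\big].$$

These rewards lie in $\mathcal H(Q)$ with $Q=Cn^3u^{-2}$, and $\log Q\asymp\log n$. Lemma 8(a) with $Z=\{0,\mathbf e\}$ gives

$$\Phi_n(\mu)\le C(1/n+Q^2u^{2\beta})\le C/n .$$

Under $r_i$, the log-odds at $(x^{(j)},\mathbf e)$ equal $n$ when $j=i$ and are at most $-n$ otherwise. Let $U$ be the set of indices absent from the sample. Then $\mathbb E|U|\ge n/4$. If $i\in U$, all labels are zero with conditional probability at least $1-ne^{-n}\ge1/2$.

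Condition on the observed pairs and on the randomness of the estimator. Let $\hat p_j$ be its prediction at $(x^{(j)},\mathbf e)$ when all labels are zero. Every true label distribution has entropy $O(ne^{-n})$. Hence, for $j\in U$,

$$\sum_{i\in U}\mathrm{kl}\big(p_{r_i}(x^{(j)},\mathbf e),\hat p_j\big)\ge\frac12\Big[\log\frac1{\hat p_j}+(|U|-1)\hat p_j\Big]-o(1)\ge\frac12\log|U|-o(1).$$

The risk averaged over $i$ is therefore at least

$$\frac1{2n^2}\,\mathbb E\Big[|U|\big(\tfrac12\log|U|-o(1)\big)\Big].$$

By convexity of $x\log x$, this is at least $c(\log n)/n$ for large $n$. ∎

## Appendix E. Proofs of the Corollaries

**Corollary 4.** Both $Dr$ and $D\hat r$ are bounded by $CQ$. Hence $|D\hat r-Dr|\le C_Q|p_{\hat r}-p_r|$, and the upper bound follows from (9) and Theorem 2. The lower bound follows from Proposition 14 and (5), because $\sigma$ is Lipschitz. ∎

**Corollary 6.** The function $u\mapsto w(u,h)$ is the minimum of the three monomials $Su^{2b}$ given by

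$$(S,b)=(1,0),\qquad(Q^2,\beta),\qquad(Q^2h^{2a},\beta-a).$$

Let $u_*$ be the largest $u\le1$ with $nu^{d_*}w(u,h)\le1$. It is the largest of the three numbers $\max(1,nS)^{-1/(2b+d_*)}$.

We claim that $w(u_*,h)=\min\Gamma(S,b)$, which is the stated rate. If $u_*<1$, both sides equal $1/(nu_*^{d_*})$. If $u_*=1$, both sides equal the smallest $S$. This is because that $S$ is at most $1/n$, while $\Gamma(S,b)\ge1/n$ whenever $nS>1$.

For the upper bound, apply Lemma 8(a). Take $Z=\emptyset$ if $u_*=1$. Otherwise take the centers of a cover of radius $u_*$, projected onto $\Omega$.

For the lower bound, the mass condition gives $e(x,u)\le2C_0u^{d_*}w(u,h)$. Hence $\rho_n\ge(2C_0)^{-1/d_*}u_*$. Restrict the expectation defining $\Phi_n$ to $\{T\ge h/2\}$ and use (3).

The choice $d_*=d$, $h=1$ in the upper bound gives (2). ∎

**Corollary 7.** Write $u=u_n$.

*Part 1.* Uniform marginals give $e(x,b)\le C_Qb^{2\beta+d}$, so $\rho_{n'}\ge c_Qu$. Integrate Proposition 14 against $\mu_h$ and use (9).

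*Part 2.* Train $\hat r$ on independent uniform pairs. Corollary 4 and (2) give $\mathbb E\operatorname{Var}(\hat r-r)\le C_Qu^{2\beta}$, with the variance taken under the uniform law.

Let $\check r$ minimize $\operatorname{Var}(\hat r-f)$ over the compact set of $f\in\mathcal H(Q)$. Let $g$ be $\check r-r$ minus its mean. Then $g\in\mathcal H(4Q)$, and the triangle inequality gives $\mathbb E\|g\|_2^2\le C_Qu^{2\beta}$.

The box $\Omega_x=\Omega\cap\mathbb B(x,u)$ has sides between $u$ and $2u$. On it, $g$ differs from its Taylor polynomial $P$ at $x$ by at most $C_Qu^\beta$, and their gradients differ by at most $C_Qu^{\beta-1}$. Equivalence of norms on polynomials gives $\sup_{\Omega_x}|\nabla P|\le Cu^{-1-d/2}\|P\|_{L^2(\Omega_x)}$. Thus, for $|x-x'|\le h\le u$,

$$(Dg(x,x'))^2\le C_Qh^2\Big(u^{2\beta-2}+u^{-2-d}\int_{\Omega_x}g^2\Big).$$

Integrating over the uniform first marginal of $\mu_h$ yields

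$$\mathbb E\int(Dg)^2\,d\mu_h\le C_Qh^2\big(u^{2\beta-2}+u^{-2}\,\mathbb E\|g\|_2^2\big)\le C_Qh^2u^{2\beta-2}.$$

By (9), this bounds the KL risk of $p_{\check r}$ under $\mu_h$.

*Part 3.* Theorem 2 and Corollary 6 give a minimax risk of order

$$h^2(nh^2)^{-\frac{2(\beta-1)}{2\beta-2+d}}=h^2u^{2\beta-2}\,(u/h)^{\frac{4(\beta-1)}{2\beta-2+d}}.\qquad∎$$
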